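# Causal Inference in Approximate Nonlinear Factor Models: Optimal Rates under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the average treatment effect on the treated (ATT) can be estimated from $N$ units and $T$ pre-treatment periods when mean untreated outcomes are unknown Lipschitz functions of a $d$-dimensional latent confounder. Existing inference results for this model use errors that are independent across units and an informativeness condition on a pseudo-distance. We assume neither. If $\kappa$ measures cross-sectional dependence, the minimax rate is, up to a factor $N^{o(1)}$,
$$N^{-1/2}+T^{-1}+(\kappa/N)^{2/(d+2)}+(NT)^{-2/(d+4)}+N^{-2/d}.$$
It is attained in polynomial time by alternating between within-group principal components and regrouping, from any starting partition and without sample splitting. Under general weak dependence the rate is $N^{-1/2}+T^{-1}+N^{-2/(d+2)}$, up to logarithms. Centered $\sqrt N$ inference is then impossible for $d\ge2$, however long the history. For $d=1$ we give confidence intervals that need no knowledge of which units are correlated.

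**Keywords:** treatment effects, panel data, approximate factor models, cross-sectional dependence, minimax rates

## 1 Introduction

A long record of pre-treatment outcomes can stand in for confounders that the researcher never sees. Recent work develops this idea without a functional form. It writes the untreated outcome of unit $i$ in period $s$ as
$$Y_{i,s}(0)=\mu(\alpha_i,\lambda_s)+u_{i,s},\tag{1}$$
where $\alpha_i\in\mathbb R^d$ and $\lambda_s$ are latent and $\mu$ is unknown. Deaner, Hsiang and Zeleneev (2026), hereafter DHZ, compare units through a pseudo-distance between their histories. Under Lipschitz continuity in $\alpha$, they obtain $\sqrt N$ inference on the ATT when $d=1$ and $T\gg\sqrt N\log N$.

Their argument rests on two further conditions. The errors must be independent across units, so that all co-movement is signal. The pseudo-distance must also be *informative*, which implies that a fixed number of linear moments of the history determines $\alpha_i$. The first condition excludes the local shocks that link neighboring regions or competing firms. The second brings a linear factor structure back into the model.

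For linear factor models, Chamberlain and Rothschild (1983) showed that independence can be replaced by a bound on the eigenvalues of the error covariance matrix. The corresponding step is harder in model (1). Fine differences in $\alpha_i$ may appear only as weak factors shared by a few similar units, and correlated errors produce the same patterns. How much can be learned about treatment effects when the two must be told apart?

This paper answers that question. The errors may be weakly dependent across units and over time in an unknown way, and informativeness is not assumed. Let $\kappa$ measure the cross-sectional dependence. For Gaussian errors it is the spectral norm of the off-diagonal part of their time-averaged covariance matrix. Define
$$\bar r_N=\Big(\frac\kappa N\Big)^{\frac2{d+2}}+\Big(\frac1{NT}\Big)^{\frac2{d+4}}+\Big(\frac1N\Big)^{\frac2d},\qquad r_N=\frac1T+\bar r_N.\tag{2}$$
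We construct a polynomial-time estimator with error $O_p(N^{-1/2}+r_N\log^2N)$. We also prove that no estimator improves on this rate by any power of $N$. The two leading cases are as follows.

| Errors | Minimax rate | Centered $\sqrt N$ inference |
|---|---|---|
| Weakly dependent ($\kappa\asymp1$) | $N^{-1/2}+T^{-1}+N^{-2/(d+2)}$ | $d=1$ only, with threshold $T\approx N^{1/2}$ |
| Independent across units ($\kappa=0$) | $N^{-1/2}+T^{-1}+(NT)^{-2/(d+4)}+N^{-2/d}$ | $d\le3$, with threshold $T\approx N^{\max\{1/2,\,d/4\}}$ |

In the first row, the bounds match up to a factor $\log^2N$. Thus the conclusion of DHZ can be reached without either condition, at the price of one more logarithm in $T$. Moreover, their restriction $d=1$ becomes *necessary* once both conditions are dropped. The term $N^{-2/(d+2)}$ is the familiar product of two nonparametric rates in a doubly robust remainder. Under weak dependence, no bias correction removes it and no length of history helps.

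The estimator compares treated and untreated units within groups, so the main task is to find good groups. We alternate between extracting principal components within the current groups and regrouping on the results. Each round cuts the within-group variance of the unobserved $\alpha_i$ by a factor of four until it reaches the statistical limit. The proof is deterministic on a single high-probability event, which is why independence is not needed.

**Related literature.** The closest paper is DHZ, which builds on the pseudo-distance of Zhang, Levina and Zhu (2017). Feng (2020, 2023) combines matching with one round of local principal components under higher-order smoothness. Zhang (2026) allows dynamic selection and weakens the restriction on $d$ by double cross-fitting. These results use informativeness conditions and cross-sectional independence, although Feng (2023) remarks that independence can be relaxed. Athey and Imbens (2025) study identification. Fernández-Val, Freeman and Weidner (2021) and Abadie, Agarwal and Shah (2025) obtain consistency through global low-rank approximations.

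Grouping units follows Bonhomme and Manresa (2015) and Bonhomme, Lamadon and Manresa (2022). We need neither the global solution of a clustering problem nor a known set of injective moments. Alternating between clustering and local principal components goes back at least to Kambhatla and Leen (1997). Our contraction argument combines singular value thresholding (Chatterjee, 2015; Xu, 2018), the exponential grids of Har-Peled and Mazumdar (2004), and a greedy rule in the style of Mettu and Plaxton (2003). Using an assignment problem to remove heteroskedasticity is an idea of Li, Kluger and Landa (2025), and we use its dual. That paper and Huang, Jiradilok and Mossel (2026) study the recovery of latent distances.

The lower bounds use mixtures of hypotheses as in Robins et al. (2009) and moment matching as in Cai and Low (2011). The term $N^{-2/d}$ would be present even if $\alpha_i$ were observed. It reflects a rough covariate density, whose effect on related problems is studied by Aronow and Lopatto (2026) and Hou and Li (2026). The term in $NT$ is a local form of the detection threshold in high-dimensional clustering (Giraud and Verzelen, 2019; Ndaoud, 2022). To our knowledge, its role for treatment effects, the term in $\kappa$, and the global guarantee for the algorithm are new.

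Section 2 gives the model and the estimator. Section 3 states the results, and Appendix A proves them.

## 2 Setup and Proposed Method

### 2.1 Setup

We observe units $i=1,\dots,N$ in periods $s=1,\dots,T$, when nobody is treated, and in a target period $t>T$. The indicator $w_i$ records treatment status at $t$. Observed outcomes equal $Y_{i,s}(0)$ whenever the unit is untreated, and (1) holds in all periods. With $N_1=\sum_iw_i$, the estimand is the ATT in the sample,
$$\tau=\frac1{N_1}\sum_iw_i\{Y_{i,t}-Y_{i,t}(0)\}.$$
This choice leaves the outcomes of treated units unrestricted. Remark 3 covers the population ATT.

Let $Y_i=m_i+u_i\in\mathbb R^T$ be the history of unit $i$, where $m_i=(\mu(\alpha_i,\lambda_s))_{s\le T}$. The $N\times T$ matrices $M$ and $U$ have rows $m_i'$ and $u_i'$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For histories, $\langle x,y\rangle=x'y/T$ and $\|x\|^2=\langle x,x\rangle$. Let $\mathcal F$ be the $\sigma$-field of all the factors, and let $\mathcal H$ be generated by $\mathcal F$ and the histories. Throughout, $\ell=\log N$ and $T\ge\ell^2$.

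**Assumption 1 (Latent factors).**

(i) The $\alpha_i$ are i.i.d. on $\mathcal A\subset[0,1]^d$ and independent of the time factors. For $\alpha\in\mathcal A$ and $0<\eta\le1$, $\mathbb P(|\alpha_i-\alpha|\le\eta)\ge c_0\eta^d$.

(ii) For every $\lambda$, the function $\mu(\cdot,\lambda)$ is $L$-Lipschitz on $\mathcal A$.

(iii) With probability at least $1-1/N$, $\|m_i-m_j\|\ge c_0|\alpha_i-\alpha_j|$ for all $i,j$.

Part (iii) says that different types have different mean histories. The time factors may be nonstationary and dependent, and $\lambda_t$ need not resemble its predecessors.

**Assumption 2 (Weakly dependent errors).** There is $\kappa\in[0,\sigma^2]$ such that, conditional on $\mathcal F$:

(i) $\mathbb E\exp(\sum_{i,s\le T}a_{is}u_{i,s})\le\exp(\sigma^2|a|^2/2)$ for all $a\in\mathbb R^{N\times T}$.

(ii) For every unit vector $a\in\mathbb R^N$ and every $x>0$,
$$\mathbb P\Big(\Big|\sum_{i\ne j}a_ia_j\langle u_i,u_j\rangle\Big|>\kappa+\sigma^2\big(\sqrt{x/T}+x/T\big)\Big)\le2e^{-x}.$$

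For Gaussian errors, (i) says that the covariance matrix of the stacked errors has bounded eigenvalues. Part (ii) serves only to grade the dependence. By Lemma A.1, it follows from (i) with a constant $\kappa$, after enlarging $\sigma$. It holds with $\kappa=0$ when units are independent.

**Assumption 3 (Assignment and target period).** Let $u_{\cdot,t}=(u_{i,t})_{i\le N}$.

(i) Given $\mathcal H$ and $u_{\cdot,t}$, the $w_i$ are independent Bernoulli variables with means $p_i=p(\alpha_i)\in[c_0,1-c_0]$, where $p$ is $L$-Lipschitz.

(ii) $\mathbb E\big|\mathbb E[u_{\cdot,t}\mid\mathcal H]\big|^2\le\sigma^2N/T$, $\operatorname{Var}(u_{\cdot,t}\mid\mathcal H)\preceq\sigma^2I$, and $\mathbb Eu_{i,t}^4\le\sigma^4$.

Part (i) combines latent unconfoundedness, overlap and independent assignment. Part (ii) lets the history predict the target-period errors slightly. For Gaussian vector autoregressions with geometric decay, it holds once the last $O(\log T)$ pre-treatment periods are left out of the history.

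Let $\mathcal P_N(\kappa)$ be the class of models satisfying Assumptions 1–3. The constants $(d,c_0,L,\sigma)$ are fixed, while $T$ and $\kappa$ may vary with $N$. Constants $C$ depend only on $(d,c_0,L,\sigma)$ unless stated otherwise.

**Remark 1 (Relation to DHZ).** DHZ take the $\lambda_s$ to be independent and assume
$$\frac1T\sum_s\mathbb E\{\mu(\alpha,\lambda_s)-\mu(\alpha',\lambda_s)\}^2\ge c_1|\alpha-\alpha'|^2.\tag{3}$$
By Hoeffding's inequality, Assumption 1(iii) with $c_0^2\le c_1/2$ then fails with probability at most $N^2\exp\{-Tc_1^2/(2L^4)\}$. After rescaling $\alpha$, their model therefore lies in $\mathcal P_N(0)$ for large $N$.

Their informativeness condition, in the population inner product, is
$$\sup_{\tilde\alpha}\big|\langle\mu(\tilde\alpha,\cdot),\mu(\alpha,\cdot)-\mu(\alpha',\cdot)\rangle\big|\ge c_2\|\mu(\alpha,\cdot)-\mu(\alpha',\cdot)\|.$$
Restricting $\tilde\alpha$ to a $c_2/(2L)$-net preserves this inequality with $c_2/2$. Hence finitely many linear moments determine $\alpha$, with a Lipschitz inverse. We do not impose this.

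### 2.2 Proposed method

Even sparse dependence defeats the pseudo-distance $\max_{l\ne i,j}|\langle Y_l,Y_i-Y_j\rangle|$. Take $\mu(\alpha,\lambda)=\alpha\lambda$ with $\alpha$ uniform on $[0,1]$ and $\lambda=\pm1$. Place the units on a circle and let $u_{i,s}=\varepsilon_{i,s}+\varepsilon_{i+1,s}$, with independent standard normal $\varepsilon$. A unit $l$ adjacent to $i$ but not to $j$ contributes at least $1-|\alpha_i-\alpha_j|-o_p(1)$. A non-adjacent unit with $\alpha_l$ near one contributes $|\alpha_i-\alpha_j|-o_p(1)$. All pseudo-distances therefore exceed $1/2-o_p(1)$, and shrinking neighborhoods are empty.

Our construction works with contrasts that are spread over many units. If a group is fairly homogeneous, a few principal components capture most of its remaining variation in $m_i$. These components describe its members more finely than the group label does, and so they allow better groups to be formed.

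**Algorithm 1 (Iterated grouping).** The inputs are a group size $k$ and a noise threshold $\omega$.

1. Let $\hat\delta$ maximize $\sum_i\delta_i$ subject to $\delta_i+\delta_j\le\|Y_i-Y_j\|^2$ for all $i\ne j$. Set $H=(\langle Y_i,Y_j\rangle)_{i,j}-\operatorname{diag}(\hat\delta)$.
2. Start from any partition of the units into groups of size between $k$ and $2k-1$.
3. Repeat the following $\lceil\log_2N\rceil$ times.
   - **(a)** For each group $g$, let $H_g$ be its block of $H$ and $J_g$ the centering matrix. Let $\Pi_g$ project onto the span of the constant vector and the eigenvectors of $J_gH_gJ_g$ with eigenvalue above $2\omega$. Let $\pi_i\in\mathbb R^N$ be row $i$ of the block-diagonal matrix with blocks $\Pi_g$.
   - **(b)** Set $\hat d_{ij}=\{(\pi_i-\pi_j)'(H+2\omega I)(\pi_i-\pi_j)\}_+^{1/2}$. Let $R_i$ be the $k$th smallest of $\hat d_{i1},\dots,\hat d_{iN}$.
   - **(c)** Visit the units in increasing order of $R_i$. Make $i$ a center if $\hat d_{ij}>4R_i$ for every earlier center $j$.
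   - **(d)** Assign each unit to its nearest center. Cut any group with $2k$ or more members into groups of size between $k$ and $2k-1$.
4. Let $\hat p_i$ be the treated share in the final group of $i$, and let $\hat\mu_i$ be the mean of $Y_{j,t}$ over its untreated members. Return
$$\hat\tau=\frac1{N_1}\sum_iw_i(Y_{i,t}-\hat\mu_i),\qquad \hat S^2=\sum_i\frac{(1-w_i)\hat p_i}{(1-\hat p_i)^2}(Y_{i,t}-\hat\mu_i)^2,$$
and the interval $\hat\tau\pm z\hat S/N_1$, where $z$ is the usual normal critical value. Undefined ratios are set to zero.

Step 1 is a linear program, and each round of Step 3 takes $O(N^3)$ operations. The untreated residuals sum to zero in each group, so $\hat\tau$ equals the doubly robust estimator built from $(\hat\mu_i,\hat p_i)$.

## 3 Large Sample Theory

### 3.1 First-stage rates of convergence

We measure the quality of a partition $\mathcal G$ by the within-group variance of the latent characteristics,
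$$V(\mathcal G)=\frac1N\sum_{g\in\mathcal G}\sum_{i\in g}|\alpha_i-\bar\alpha_g|^2.$$
Put $\omega_k=\kappa+\sqrt{k\ell/T}+k\ell/T+(\ell/N)^{2/d}$.

**Theorem 1 (Global convergence).** *Suppose Assumptions 1 and 2 hold. There are constants $C_1$ and $C$ such that the following holds whenever $\ell\le k\le N/2$ and $\omega\ge C_1\omega_k$. With probability at least $1-C/N$, for every starting partition, the final partition $\hat{\mathcal G}$ has groups of size between $k$ and $2k-1$, and*
$$V(\hat{\mathcal G})\le C\Big\{\Big(\frac kN\Big)^{2/d}+\frac{\omega\ell}k\Big\}.$$

The first term is the order one would obtain by grouping on the true $\alpha_i$. The second is the cost of learning the groups from the histories. To balance them, from now on we take
$$k=\big\lceil\ell^2+N\bar r_N^{d/2}\big\rceil,\qquad\omega=C_1\omega_k.\tag{4}$$

**Remark 2 (Tuning).** The choice (4) uses $d$, an upper bound on $\kappa$, and the constant $C_1$. Replacing $C_1$ by a slowly diverging sequence multiplies the bound by at most that sequence. We have not optimized the constants or studied finite-sample performance.

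### 3.2 Asymptotic normality

Write $\mu_i=\mu(\alpha_i,\lambda_t)$. The oracle doubly robust estimator is
$$\tau^{\rm or}=\frac1{N_1}\sum_i\Big\{w_i-\frac{(1-w_i)p_i}{1-p_i}\Big\}(Y_{i,t}-\mu_i).$$

**Theorem 2 (Rate and asymptotic normality).** *Use the tuning (4). Along every sequence of models in $\mathcal P_N(\kappa)$:*

*(i) $N^{-1}\sum_i\{(\hat\mu_i-\mu_i)^2+(\hat p_i-p_i)^2\}=O_p(\ell^2r_N+1/k)$.*

*(ii) $\hat\tau=\tau^{\rm or}+O_p(\ell^2r_N)+o_p(N^{-1/2})$, and $\hat\tau-\tau=O_p(N^{-1/2}+\ell^2r_N)$.*

*(iii) Suppose that $\ell^2r_N=o(N^{-1/2})$ and that $N^{-1}\sum_iu_{i,t}^2$ is bounded away from zero with probability tending to one. Then*
$$N_1(\hat\tau-\tau)/\hat S\overset d\to\mathcal N(0,1).$$

For fixed $\kappa>0$ and $T\ge N^{2/(d+2)}$, part (i) gives the mean-square rate of Stone (1982), up to logarithms. Unlike the bound in DHZ, it is an average over units. Part (iii) needs no central limit theorem for the errors and no estimate of their covariances. Normality comes from the assignment, as in the randomization analysis of Barrios et al. (2012).

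**Remark 3 (Population ATT).** The estimator $\tau^{\rm or}$ is the oracle in Theorem 2 of DHZ. Under their sampling and moment conditions for the target period, part (ii) shows that $\hat\tau$ attains the bound of Hahn (1998) for the population ATT whenever $\ell^2r_N=o(N^{-1/2})$.

### 3.3 Lower bounds

In this subsection, $c_0$ is small enough and $L,\sigma$ are large enough, depending only on $d$.

**Theorem 3 (Minimax lower bound).** *For each $\delta>0$ there is $c_\delta>0$ such that, for all sequences $T\ge\ell^2$ and $\kappa\in[0,\sigma^2]$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\tau}\ \sup_{\mathcal P_N(\kappa)}\mathbb P\Big(|\tilde\tau-\tau|\ge c_\delta\big\{N^{-1/2}+T^{-1}+N^{-\delta}\bar r_N\big\}\Big)\ge\frac12.$$
*The infimum is over all estimators. If $\kappa>0$ is fixed, the bound also holds with $\delta=0$ and a constant depending on $\kappa$.*

The two new terms have a common source. A neighborhood of radius $h$ contains about $n=Nh^d$ units, and confounding inside it can move the ATT by $h^2$. Positions inside it may affect the histories only through a factor specific to that neighborhood, whose eigenvalue is $nh^2$. Correlated errors can cancel this factor exactly when $nh^2\lesssim\kappa$. Sampling noise hides it when $nh^2\lesssim\sqrt{n/T}$. Solving for $h^2$ gives the first two terms of $\bar r_N$. These designs violate informativeness, so the bounds do not conflict with results that assume it.

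Call $\tilde\tau$ *$\sqrt N$-centered* if, along every sequence of models in $\mathcal P_N(\kappa)$, the variable $\sqrt N(\tilde\tau-\tau)$ is tight and all its limit laws are symmetric about zero.

**Corollary 1 (When $\sqrt N$ inference is possible).**

*(a) Fix $\kappa>0$. If $d=1$ and $T/(\sqrt N\ell^2)\to\infty$, then $\hat\tau$ is $\sqrt N$-centered. If $d\ge2$ or $T=O(\sqrt N)$, no estimator is.*

*(b) Let $\kappa=0$ and $\delta>0$. If $d\le3$ and $T\ge N^{\max\{1/2,d/4\}+\delta}$, then $\hat\tau$ is $\sqrt N$-centered. If $d\ge5$ or $T\le N^{\max\{1/2,d/4\}-\delta}$, no estimator is uniformly $\sqrt N$-consistent.*

For $\kappa=0$, $d=4$ and $T\ge N$, the rate is $N^{-1/2}$ up to logarithms. We do not determine whether those logarithms can be removed.

## Appendix A: Proofs

For points $x_i$ in a Euclidean space and a group $g$ of size $n$, we repeatedly use the identity
$$\sum_{i\in g}|x_i-\bar x_g|^2=\frac1{2n}\sum_{i,j\in g}|x_i-x_j|^2.\tag{A.1}$$

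### A.1 Supporting Lemmas

**Lemma A.1 (Primitive conditions).** *Suppose Assumption 2(i) holds with constant $\sigma_0$. Let $\Gamma_{ij}=\mathbb E[\langle u_i,u_j\rangle\mid\mathcal F]$ for $i\ne j$, and $\Gamma_{ii}=0$. Then Assumption 2 holds, with $\sigma$ an absolute multiple of $\sigma_0$, in each of the following cases. Independence is conditional on $\mathcal F$.*

*(a) Always, with $\kappa=2\sigma_0^2$.*

*(b) If $u_1,\dots,u_N$ are independent, with $\kappa=0$.*

*(c) If the errors are independent across periods, with $\kappa=\operatorname{ess\,sup}\|\Gamma\|_{\rm op}$. The same holds if the stacked errors equal $\Psi\varepsilon$, where $\Psi$ is $\mathcal F$-measurable, $\|\Psi\|_{\rm op}\le\sigma_0$, and $\varepsilon$ has independent 1-sub-Gaussian coordinates.*

*Proof.* Let $Z\in\mathbb R^T$ be $\sigma_0$-sub-Gaussian and let $G$ be an independent standard normal vector. For $0\le\theta<1/(2\sigma_0^2)$,
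$$\mathbb Ee^{\theta|Z|^2}=\mathbb Ee^{\sqrt{2\theta}\,G'Z}\le(1-2\theta\sigma_0^2)^{-T/2}.\tag{A.2}$$
Fix a unit vector $a$ and put $Q=\sum_{i\ne j}a_ia_ju_i'u_j=|U'a|^2-\sum_ia_i^2|u_i|^2$.

(a) Both terms of $Q$ are nonnegative and satisfy the bound in (A.2), the second by Jensen's inequality. Take $\theta=1/(4\sigma_0^2)$. Each term then exceeds $2\sigma_0^2T+4\sigma_0^2x$ with probability at most $e^{-x}$.

(b) Let $I$ be a uniformly random subset of the units and $Z_I=\sum_{i\in I}a_iu_i$. Then $Q=4\mathbb E_I[Z_I'Z_{I^c}]$. Jensen's inequality, independence and (A.2) give
$$\mathbb Ee^{\theta Q}\le\mathbb Ee^{8\theta^2\sigma_0^2|Z_I|^2}\le e^{16T\theta^2\sigma_0^4}\qquad\text{when }32\theta^2\sigma_0^4\le1.$$
Chernoff's bound gives the claim.

(c) We have $\mathbb EQ/T=a'\Gamma a$. In the first case, $Q$ is a sum of $T$ independent variables with sub-exponential norm $O(\sigma_0^2)$, and Bernstein's inequality applies. In the second, $Q=\varepsilon'B\varepsilon$ with $|B|\le\sigma_0^2\sqrt T$ and $\|B\|_{\rm op}\le\sigma_0^2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|Q-\mathbb EQ|\le C(|B|\sqrt x+\|B\|_{\rm op}x)$ with probability at least $1-2e^{-x}$. ∎

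**Lemma A.2 (Neighbors).** *Let $\ell\le k\le N/2$. Under Assumption 1(i), with probability at least $1-1/N$, every $\alpha_i$ has at least $2k$ sample points, counting itself, within distance $\eta_k=C(k/N)^{1/d}$.*

*Proof.* Let $\eta^d=32k/(c_0N)$. If $\eta>1$, all points are within $\sqrt d\,\eta$ of each other. Otherwise, given $\alpha_i$, the number of other points within $\eta$ is binomial with mean at least $16k$. It is below $8k$ with probability at most $e^{-2k}\le N^{-2}$. A union bound over $i$ finishes the proof. ∎

**Lemma A.3 (Noise levels).** *Write $\rho_{ij}=\|m_i-m_j\|$. Suppose that for all $i\ne j$,*
$$\big|\|Y_i-Y_j\|^2-\rho_{ij}^2-\|u_i\|^2-\|u_j\|^2\big|\le e.$$
*Suppose also that each $i$ has two other units $j$ with $\rho_{ij}\le r$. Then $\max_i|\hat\delta_i-\|u_i\|^2|\le9r^2+20e$.*

*Proof.* The program in Step 1 is feasible and bounded. Its dual variables form a symmetric doubly stochastic matrix with zero diagonal. By Birkhoff's theorem and complementary slackness, there is a permutation $j\mapsto j^*$ without fixed points such that every constraint $(j,j^*)$ is tight. With $x_i=\hat\delta_i-\|u_i\|^2$, we therefore have
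$$x_i+x_j\le\rho_{ij}^2+e\quad(i\ne j),\qquad x_j+x_{j^*}\ge\rho_{jj^*}^2-e.$$

Let $i$ attain $A=\max_lx_l$, let $j_1,j_2$ be its two neighbors, and put $r_1^2=r^2+2e$. For $j\in\{j_1,j_2\}$ we have $x_j\le r^2+e-A$, and hence
$$A\ge x_{j^*}\ge\rho_{jj^*}^2+A-r_1^2.$$
So $\rho_{jj^*}\le r_1$ and $x_{j^*}\ge A-r_1^2$. The units $j_1^*$ and $j_2^*$ are distinct and at most $4r_1$ apart. Their constraint gives $2(A-r_1^2)\le16r_1^2+e$, so $A\le9r^2+19e$. Finally, $x_j\ge-e-A$ for every $j$. ∎

**Lemma A.4 (Restricted isometry).** *Let $\ell\le k\le N/2$. Under Assumptions 1 and 2, there is $C_1$ such that, with probability at least $1-C/N$, every $a\in\mathbb R^N$ with at most $4k$ nonzero entries satisfies*
$$\big|a'Ha-\|M'a\|^2\big|\le\tfrac12\|M'a\|^2+C_1\omega_k|a|^2.\tag{A.3}$$

*Proof.* Let $W_{ij}=\langle u_i,u_j\rangle$ for $i\ne j$, and $W_{ii}=0$. Then
$$a'Ha-\|M'a\|^2=2\langle M'a,U'a\rangle+a'Wa+\sum_ia_i^2(\|u_i\|^2-\hat\delta_i).$$
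Condition on $\mathcal F$. There are at most $N^{4k}$ supports $I$ of size $\min(4k,N)$. A unit sphere in a space of dimension at most $4k$ has a $1/4$-net with at most $9^{4k}$ points. The supremum of the absolute value of a quadratic or bilinear form over such spheres is at most twice its maximum over the nets.

Assumption 2(ii) with $x=Ck\ell$ and a union bound give, for all such $a$,
$$|a'Wa|\le C\big(\kappa+\sqrt{k\ell/T}+k\ell/T\big)|a|^2.$$
For $|a|=1$ and $v\in\operatorname{span}\{m_i:i\in I\}$ with $\|v\|=1$, the variable $\langle v,U'a\rangle$ is sub-Gaussian with variance proxy $\sigma^2/T$. A second union bound gives
$$2|\langle M'a,U'a\rangle|\le C\sqrt{k\ell/T}\,\|M'a\|\,|a|\le\tfrac12\|M'a\|^2+C(k\ell/T)|a|^2.$$

Apply these bounds to the difference of two coordinate vectors, and use $\rho_{ij}\le L\sqrt d$. This gives the first hypothesis of Lemma A.3 with $e\le C\omega_k$. Lemma A.2, with $\lceil\ell\rceil$ in place of $k$, gives the second with $r\le C(\ell/N)^{1/d}$. The diagonal term is therefore at most $C\omega_k|a|^2$ in absolute value. ∎

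**Lemma A.5 (Every group is nearly of low rank).** *Let $g$ be any set of units, let $M_g$ contain its rows of $M$, and let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $J_gM_gM_g'J_g/T$. Under Assumption 1(ii), for $0<\epsilon\le1$ and $\omega>0$,*
$$\sum_j\min(a_j,\omega)\le C\epsilon^{-d}\ell\,\omega+5L^2\epsilon^2\sum_{i\in g}|\alpha_i-\bar\alpha_g|^2.$$

*Proof.* Let $n$ be the size of $g$ and $v^2=n^{-1}\sum_{i\in g}|\alpha_i-\bar\alpha_g|^2$. We may assume $v>0$. All points lie within $\sqrt n\,v$ of $\bar\alpha_g$. They are therefore covered by the ball of radius $v$, which we call shell $0$, and at most $C\ell$ shells $\{2^{j-1}v<|\alpha-\bar\alpha_g|\le2^jv\}$.

Cut shell $j$ into at most $C\epsilon^{-d}$ pieces of diameter at most $\epsilon2^jv$. In each nonempty piece, replace every row $m_i$ by the row of one member. The resulting matrix $\tilde M$ has rank $q\le C\epsilon^{-d}\ell$, and
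$$|M_g-\tilde M|^2/T\le L^2\epsilon^2\sum_{i\in g}\big(v^2+4|\alpha_i-\bar\alpha_g|^2\big)=5L^2\epsilon^2nv^2.$$
Multiplying by $J_g$ increases neither rank nor norm. By the Eckart–Young theorem, $\sum_{j>q}a_j\le5L^2\epsilon^2nv^2$. The first $q$ terms contribute at most $q\omega$. ∎

**Lemma A.6 (Within-group comparisons).** *Let $n\ge2$, and let $z_1,\dots,z_n$ be independent Bernoulli variables with means $q_i\ge c_0$ and average $\hat q$. Fix $x\in\mathbb R^n$ with $\sum_ix_i=0$. Put $F=\hat q^{-1}\sum_iz_ix_i$, with $F=0$ if $\hat q=0$. Then*
$$|\mathbb EF|\le C|x|\Big\{\sum_i(q_i-\bar q)^2\Big\}^{1/2},\qquad\operatorname{Var}F\le C|x|^2.$$

*Proof.* Let $a_i=\mathbb E[z_i/\hat q]$, with $0/0=0$. For $i\ne j$, let $R=\sum_{l\ne i,j}z_l$. Then $a_i-a_j=n(q_i-q_j)\mathbb E(1+R)^{-1}$, and
$$\mathbb E\frac1{1+R}=\int_0^1\mathbb Ey^R\,dy\le\int_0^1(1-c_0+c_0y)^{n-2}dy\le\frac1{c_0(n-1)}.$$
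Thus $|a_i-a_j|\le2|q_i-q_j|/c_0$. Since $\mathbb EF=\sum_i(a_i-\bar a)x_i$, the first claim follows from (A.1) and the Cauchy–Schwarz inequality.

Let $F_0=\bar q^{-1}\sum_iq_ix_i$. On the event $\hat q\ge c_0/2$,
$$|F-F_0|\le C\Big|\sum_i(z_i-q_i)x_i\Big|+C|\hat q-\bar q|\sqrt n\,|x|.$$
The right side has second moment at most $C|x|^2$. The complementary event has probability at most $e^{-c_0n/8}$, and $|F-F_0|\le Cn|x|$ always. Hence $\mathbb E(F-F_0)^2\le C|x|^2$. ∎

### A.2 Proof of Theorem 1

Work on the events in Assumption 1(iii) and Lemmas A.2 and A.4. None of them depends on a partition. Consider one round that starts from $\mathcal G$, with group sizes between $k$ and $2k-1$, and ends at $\mathcal G'$.

**The distances are nearly Euclidean.** Give $\mathbb R^T\times\mathbb R^N$ the norm $|(x,y)|^2=\|x\|^2+|y|^2$, and define
$$z_i=(M'\pi_i/\sqrt2,\ \sqrt\omega\,\pi_i),\qquad z_i^0=(m_i/\sqrt2,\ 0).$$
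The vector $\pi_i-\pi_j$ has fewer than $4k$ nonzero entries, so (A.3) gives
$$|z_i-z_j|\le\hat d_{ij}\le\sqrt3\,|z_i-z_j|.\tag{A.4}$$

**The points $z_i$ are close to $z_i^0$.** Fix $g\in\mathcal G$. Put $A=J_gM_gM_g'J_g/T$, $B=J_gH_gJ_g$ and $P=I-\Pi_g$. Let $a_j$ be the ordered eigenvalues of $A$. By (A.3),
$$\tfrac12A-\omega J_g\preceq B\preceq\tfrac32A+\omega J_g.$$
The upper bound implies $\operatorname{rank}\Pi_g\le1+\#\{j:a_j>2\omega/3\}$. The lower bound and $PBP\preceq2\omega P$ imply $PAP\preceq6\omega P$. In addition, the $j$th eigenvalue of $PAP$ is at most $a_j$. Since $P=PJ_g$,
$$\sum_{i\in g}|z_i-z_i^0|^2=\tfrac12\operatorname{tr}(PAP)+\omega\operatorname{rank}\Pi_g\le\omega+\tfrac92\sum_j\min(a_j,\omega).$$
There are at most $N/k$ groups. Lemma A.5 therefore gives
$$E:=\frac1N\sum_i|z_i-z_i^0|^2\le C\big\{\epsilon^2V(\mathcal G)+\epsilon^{-d}\omega\ell/k\big\}.\tag{A.5}$$

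**The radii $R_i$ are small on average.** Choose a maximal set of sample points $\alpha_l$ that are pairwise more than $2\eta_k$ apart, and attach each unit to the nearest one. By Lemma A.2, each resulting cell has at least $2k$ units. By maximality, they all lie within $2\eta_k$ of the chosen point.

For $i$ in the cell of $l$, put $f_i=|z_i-z_l^0|\le|z_i-z_i^0|+C\eta_k$. Let $\bar f^2$ be the mean of $f_i^2$ over that cell. By Markov's inequality, at least $k$ of its members satisfy $f_j^2\le2\bar f^2$. By (A.4), $R_i\le\sqrt3(f_i+\sqrt2\bar f)$ for every $i$ in the cell. Summing over cells,
$$\frac1N\sum_iR_i^2\le\frac{18}N\sum_if_i^2\le C(E+\eta_k^2).\tag{A.6}$$

**The new groups are large enough.** Distinct centers $i,j$ satisfy $\hat d_{ij}>4\max(R_i,R_j)$. Suppose a unit $l$ had $\hat d_{lj}\le\hat d_{li}\le R_i$. Then (A.4) would give $\hat d_{ij}\le2\sqrt3R_i\le4R_i$, a contradiction. So each center $i$ receives every unit within $R_i$ of it, and there are at least $k$ of these. After cutting, all groups have size between $k$ and $2k-1$.

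**Contraction.** By Step 3(c), each unit $i$ is within $4R_i$ of its assigned center $c(i)$. Members of a new group share a center. The within-group sum of squares of the $z_i^0$ is therefore at most
$$\sum_i|z_i^0-z_{c(i)}|^2\le2NE+32\sum_iR_i^2.$$
By Assumption 1(iii) and (A.1), $NV(\mathcal G')$ is at most $2/c_0^2$ times this quantity. Combining with (A.5) and (A.6),
$$V(\mathcal G')\le C\big\{\epsilon^2V(\mathcal G)+\epsilon^{-d}\omega\ell/k+\eta_k^2\big\},$$
where $C\ge1$ does not depend on $\epsilon$. Choosing $\epsilon^2=1/(4C)$ gives
$$V(\mathcal G')\le\tfrac14V(\mathcal G)+C'\big\{\omega\ell/k+(k/N)^{2/d}\big\}.$$
The starting partition has $V\le d$. After $\lceil\log_2N\rceil$ rounds, it contributes at most $dN^{-2}\le d(k/N)^{2/d}$. ∎

### A.3 Proof of Theorem 2

Under (4), $\kappa/k\le\bar r_N$ and $(kT)^{-1/2}\le\bar r_N$. Also $k\le N/2$ for large $N$. Theorem 1 gives $V(\hat{\mathcal G})\le Cv_N$ with probability tending to one, where $v_N=\ell^2r_N+1/N$. The partition is $\mathcal H$-measurable.

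Write $q_i=1-p_i$ and $\hat q_i=1-\hat p_i$. Since $k\ge\ell^2$, all $\hat q_i$ exceed $c_0/2$ with probability tending to one. Also $N_1/N=\mathbb Ep_i+o_p(1)$.

For $x\in\mathbb R^N$, let $x^\circ$ be $x$ minus its group means. By (A.1) and Lipschitz continuity, $|p^\circ|^2+|\mu^\circ|^2=O_p(Nv_N)$. Split $u_{\cdot,t}=b+e$, where $b=\mathbb E[u_{\cdot,t}\mid\mathcal H]$. Then $|b|^2=O_p(Nv_N)$. By Assumption 3, given $\mathcal H$ and the treatments, $e$ has mean zero and covariance at most $\sigma^2I$.

**(i)** Given $\mathcal H$, the treated share in a group of size $n$ has variance at most $1/n$. Hence $|\hat p-p|^2=O_p(Nv_N+N/k)$.

Next, $\hat\mu_i-\mu_i$ equals $-\mu_i^\circ$ plus the average of $\mu^\circ+b+e$ over the untreated members of the group. By Jensen's inequality and $\hat q_i\ge c_0/2$, the terms in $\mu^\circ$ and $b$ contribute $O_p(Nv_N)$ to $|\hat\mu-\mu|^2$. The term in $e$ contributes at most $C$ per group in conditional expectation. This proves (i).

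**(ii)** Put $\hat\gamma_i=1-(1-w_i)/\hat q_i$ and $\gamma_i=1-(1-w_i)/q_i$. When every group has an untreated member,
$$N_1(\hat\tau-\tau)=\sum_i\hat\gamma_iY_{i,t}(0),\qquad N_1(\tau^{\rm or}-\tau)=\sum_i\gamma_iu_{i,t}.$$
The $\hat\gamma_i$ sum to zero in each group. With $x=(\mu+b)^\circ$, it follows that
$$N_1(\hat\tau-\tau^{\rm or})=-\sum_i\frac{(1-w_i)x_i}{\hat q_i}-\gamma'b+(\hat\gamma-\gamma)'e.$$
We bound the three terms in turn.

- Given $\mathcal H$, the first is a sum of independent group terms covered by Lemma A.6. Its mean is at most $C|p^\circ||x|$ in absolute value, and its variance is at most $C|x|^2$. It is therefore $O_p(Nv_N+\sqrt{Nv_N})$.
- The second has conditional mean zero and variance at most $C|b|^2$, so it is $O_p(\sqrt{Nv_N})$.
- Conditioning also on the treatments, the third is $O_p(|\hat\gamma-\gamma|)=O_p(|\hat p-p|)=O_p(\sqrt{Nv_N+N/k})$.

Since $Nv_N\ge1$, we obtain $\hat\tau-\tau^{\rm or}=O_p(v_N+(Nk)^{-1/2})$.

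Given $\mathcal H$ and $u_{\cdot,t}$, the variables $\gamma_iu_{i,t}$ are independent and centered. Their total variance is $S^2=\sum_i(p_i/q_i)u_{i,t}^2=O_p(N)$. Hence $\tau^{\rm or}-\tau=O_p(N^{-1/2})$, which completes (ii).

**(iii)** The conditional third absolute moments of these variables sum to at most $C\sum_i|u_{i,t}|^3=O_p(N)$. Also $S^2/N$ is bounded away from zero with probability tending to one. The Berry–Esseen theorem, applied conditionally, and (ii) give $N_1(\hat\tau-\tau)/S\overset d\to\mathcal N(0,1)$.

By Chebyshev's inequality, $\sum_i(1-w_i)p_iq_i^{-2}u_{i,t}^2=S^2+O_p(\sqrt N)$. Replacing $p_i$ by $\hat p_i$ changes this sum by at most $C|\hat p-p|(\sum_iu_{i,t}^4)^{1/2}$. Replacing $u_{i,t}$ by $Y_{i,t}-\hat\mu_i$ then changes it by at most $C|\hat\mu-\mu|(|u_{\cdot,t}|+|\hat\mu-\mu|)$. Both changes are $o_p(N)$ by (i). Hence $\hat S/S\to1$ in probability. ∎

### A.4 Proof of Theorem 3

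The claimed bound is a sum of five terms. Passing to subsequences, it suffices to treat each term when it is the largest.

For $N^{-1/2}$, take any admissible history and $p=1/2$. Let the $Y_{i,t}(0)$ be independent fair signs, and let treated outcomes be zero. Given the data, $\tau$ is an average of $N_1$ fair signs. For small $c$ and large $N$, it falls in any given interval of length $2cN^{-1/2}$ with probability below $1/2$.

For each other term, we construct two priors on $\mathcal P_N(\kappa)$, labeled $+$ and $-$, with two properties:

- the laws of the data are $o(1)$ apart in total variation;
- $\tau/h^2\to\mp a$ in probability, for a constant $a>0$.

Every estimator then errs by at least $ah^2/2$, with probability $1/2-o(1)$, under one of the priors. We choose $h^2$ of the order of the term being treated. Since that term is at least $N^{-1/2}$, we have $h\to0$ and $Nh^2\to\infty$.

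**A common design.** Tile $[0,1]^d$ by $K$ equal boxes of side $8h$, with centers $x_c$. Rounding $h$ down to make this possible changes it by a factor $1+o(1)$. Let $\mathcal V$ be the union of the four cubes
$$(j,0,\dots,0)+[-1/(4d),1/(4d)]^d,\qquad j\in\{\pm1,\pm2\}.$$
Call the cubes with $|j|=1$ *inner*. Set $\alpha=x_c+hv$, with $c$ uniform over boxes and $v$ uniform on $\mathcal V$. Let $\zeta=1$ on inner cubes and $\zeta=-1$ on the others. Given $\zeta$, the law of $v$ is symmetric about zero. The absolute values of the coordinates of $v$ sum to at most $9/4$.

For $s\le T$, let $\lambda_s=(\lambda_s^0,\lambda_s^1,\dots,\lambda_s^K)$, where all components are independent and uniform on $\{\pm1\}^d$. Define
$$\mu(\alpha,\lambda_s)=x_c'\lambda_s^0+\theta_chv'\lambda_s^c,\qquad\theta_c\in[1,2].$$
Within a box, the mean squared difference between two types is $\theta_c^2|\alpha-\alpha'|^2$. Across boxes it is at least $|x_c-x_{c'}|^2$, and $|x_c-x_{c'}|\asymp|\alpha-\alpha'|\ge3h$. Hence Assumption 1(ii) and (3) hold with constants depending only on $d$, and Remark 1 gives Assumption 1(iii). Assumption 1(i) also holds: small balls contain a fixed fraction of their volume from one cube, and a ball of radius $\eta\ge Ch$ contains of order $(\eta/h)^d$ whole boxes.

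In the target period, $\lambda_t$ takes a new value and the potential outcomes are $\pm1$. For signs $\nu_c$, set
$$p=\frac{1+h\zeta}2,\qquad\mathbb E[Y(0)\mid\alpha]=\nu_c(h\zeta+h^2\zeta^2),\qquad\mathbb E[Y(1)\mid\alpha]=\nu_c(h\zeta-h^2\zeta^2).$$
These functions are constant on the cubes of the support, which are at least $h/2$ apart. They are therefore Lipschitz with an absolute constant. Couple the potential outcomes monotonically, so that they differ with probability $h^2\zeta^2$. Given the factors, draw these pairs and the treatments independently of each other, of other units and of the histories. Then Assumption 3 holds.

Put $\tilde w=2w-1$ and $h'=h(1-h^2)$. For $\zeta\in\{-1,0,1\}$, the observed pair $(\tilde w,y)$ has conditional probability
$$\tfrac14(1+h\zeta\tilde w)\{1+\nu_cy(h\zeta-h^2\zeta^2\tilde w)\}=\tfrac14(1+h\zeta\tilde w+\nu_ch'\zeta y).\tag{A.7}$$
Averaged over a fair sign $\zeta$, this law is uniform for either value of $\nu_c$. Each summand of $N_1\tau$ has variance at most $4h^2$, so
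$$\tau=-2h^2\{\mathbb E_\alpha[\nu_c\zeta^2]+o_p(1)\}.\tag{A.8}$$

We reveal the box labels and all $\lambda_s^0$ to the statistician. The histories then reduce to $X_{i,s}=Y_{i,s}-x_{c}'\lambda_s^0$, where $c$ is the box of unit $i$. By Bernstein's inequality, with probability tending to one every box has at most $\bar n=C(Nh^d+\ell)$ units. For a box with $n$ units, let $V$ be the $n\times d$ matrix with rows $v_i'$, and let $\Lambda$ be the $T\times d$ matrix with rows $(\lambda_s^c)'$. Their columns are $V_a$ and $\Lambda_a$.

Finally, let $\phi$ be the standard normal density in any dimension, and put $\psi(x;b)=\sqrt{\pi/2}\,|b|\operatorname{sign}(b'x)$. Then $\int x\psi(x;b)\phi(x)\,dx=b$. If $f$ is odd and $|f|\le1$, then $\phi(1+f)$ is a density with second moment matrix $I$. It is bounded by $2\phi$, so after centering it is sub-Gaussian with an absolute constant.

**Step 1: the term $1/T$.** Take $\theta_c=1$ and $\nu_c\equiv\pm1$, and suppose $3h\sqrt T\le1$. Given $\mathcal F$, draw the rows $X_i\in\mathbb R^T$ independently from
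$$\phi(x)\Big\{1+h\sum_av_{ia}\psi(x;\Lambda_a)\Big\}.$$
The perturbation is odd and bounded by one, and the mean is $h\Lambda v_i$, as the model requires. By Lemma A.1(b), Assumption 2 holds with $\kappa=0$.

The density is affine in $v_i$, and $\mathbb E[v_i\mid\zeta_i]=0$. Given the time factors, the labels and the $\zeta_i$, the $X_i$ are therefore standard normal. By (A.7), the two signs give identical laws for the data. By (A.8), $\tau/h^2\to\mp2$. We may take $h^2\asymp1/T$.

**Step 2: the term in $\kappa$.** Again take $\theta_c=1$ and $\nu_c\equiv\pm1$. Suppose
$$9h^2\bar n\le\min(\kappa,1).\tag{A.9}$$
If some box has more than $\bar n$ units, use independent standard normal errors. Otherwise, given $\mathcal F$, draw the vector $(X_{i,s})_{i\in c}$ independently across boxes and periods from
$$\phi(x)\Big\{1+h\sum_a\lambda_{sa}^c\psi(x;V_a)\Big\}.$$
The perturbation is odd and at most $3h\sqrt{\bar n}\le1$ in absolute value. The mean is $b=hV\lambda_s^c$, as required, and the covariance is $I-bb'$. The off-diagonal part of this covariance has norm at most $|b|^2\le9h^2\bar n\le\kappa$. By Lemma A.1(c), Assumption 2 holds.

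Averaging over the unobserved $\lambda_s^c$ leaves exactly $\phi$, whatever $V$ is. The histories thus carry no information about positions within boxes. By (A.7), the two laws of the data agree outside an event of vanishing probability, while $\tau/h^2\to\mp2$.

For fixed $\kappa>0$, (A.9) holds when $h$ is a small multiple of $N^{-1/(d+2)}$. Moreover, $(NT)^{-2/(d+4)}$ is a weighted geometric mean of $N^{-2/(d+2)}$ and $1/T$. Hence $r_N\le C(N^{-2/(d+2)}+1/T)$, and the claim with $\delta=0$ follows.

For general $\kappa$, put $h_0=(\kappa/N)^{1/(d+2)}$ and $h^2=N^{-\delta}h_0^2$. This term is the largest, so $Nh_0^d\ge1$ and $\bar n\le C\ell Nh_0^d$. Then $h^2\bar n\le C\ell N^{-\delta}\kappa$, and (A.9) holds for large $N$.

**Moment-matching priors.** The last two steps use independent standard normal errors. Fix an integer $J>4/\delta$, distinct points $\vartheta_0,\dots,\vartheta_J\in[1,2]$, and $j_0\in\{0,1\}$. Vandermonde matrices are invertible, so there are weights $\beta_l$ with
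$$\sum_l\beta_l\vartheta_l^j=\mathbf 1\{j=j_0\},\qquad0\le j\le J.$$
Let $B=\sum_l|\beta_l|$. Under prior $\pm$, each box independently draws $l$ with probability $|\beta_l|/B$ and receives the pair $(\vartheta,\nu)=(\vartheta_l,\pm\operatorname{sign}\beta_l)$. Then $\mathbb E_\pm[\nu\vartheta^{j_0}]=\pm1/B$. For any function $f$,
$$\mathbb E_+f-\mathbb E_-f=B^{-1}\sum_l\beta_l\{f(\vartheta_l,1)-f(\vartheta_l,-1)\}.\tag{A.10}$$

**Step 3: the term in $NT$.** Take $j_0=0$, and let $\theta_c$ be the value $\vartheta$ drawn by box $c$. By (A.8) and the law of large numbers over boxes, $\tau/h^2\to\mp2/B$. Put $h_0=(NT)^{-1/(d+4)}$ and $h^2=N^{-\delta}h_0^2$. As before, $Nh_0^d\ge1$. Hence $h^4\bar nT\le C\ell N^{-2\delta}\le N^{-\delta}$ for large $N$.

Given the labels, the boxes are independent. Consider one with $n\le\bar n$ units. Let $\mathbb Q$ be the law under which its $n\times T$ matrix $X$ is standard normal and its pairs $(\tilde w_i,y_i)$ are uniform, all independently. Write $D=hV\Lambda'$, and use a dot for the entrywise inner product. The likelihood ratio with respect to $\mathbb Q$ is
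$$\mathcal L_{\vartheta,\nu}=\mathbb E_{V,\Lambda}\Big[e^{\vartheta X\cdot D-\vartheta^2|D|^2/2}\prod_i(1+h\zeta_i\tilde w_i+\nu h'\zeta_iy_i)\Big].$$

The exponential has the Hermite expansion $\sum_j\vartheta^j\mathsf h_j(X;D)$, which converges in $L^2(\mathbb Q)$ uniformly over bounded $D$. Its terms satisfy
$$\mathbb E_{\mathbb Q}[\mathsf h_j(X;D)\mathsf h_j(X;D^*)]=(D\cdot D^*)^j/j!.$$
Thus $\mathcal L_{\vartheta,\nu}=\sum_j\vartheta^jA_{j,\nu}$, where the $A_{j,\nu}$ do not depend on $\vartheta$ and $A_{0,\nu}=1$. With stars marking an independent copy of $(V,\Lambda)$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbb Q}A_{j,\nu}^2=\mathbb E\Big[\frac{(D\cdot D^*)^j}{j!}\prod_i\{1+(h^2+h'^2)\zeta_i\zeta_i^*\}\Big]\le\frac{e^{2nh^4}}{j!}\big\{\mathbb E(D\cdot D^*)^{2j}\big\}^{1/2}.$$

Now $D\cdot D^*=h^2\sum_{a,b}(V_a'V_b^*)(\Lambda_a'\Lambda_b^*)$. In each product the two factors are independent, and each is a sum of independent, bounded, centered variables. Their $L^{2j}$ norms are at most $C\sqrt{jn}$ and $C\sqrt{jT}$. Using $j^j/j!\le e^j$, we obtain for $j\ge1$
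$$\|A_{j,\nu}\|_{L^2(\mathbb Q)}\le(Ch^4nT)^{j/4}\le(CN^{-\delta/4})^j.$$

Apply (A.10) to $\mathcal L_{\vartheta,\nu}$. The term $j=0$ cancels because $A_{0,\nu}=1$, and the terms $1\le j\le J$ cancel by the choice of weights. The two mixtures for this box are therefore $O(N^{-\delta J/4})$ apart in total variation, with a constant depending on $J$. There are at most $N$ nonempty boxes and $J>4/\delta$, so the total distance tends to zero.

**Step 4: the term $N^{-2/d}$.** Set $\theta_c=1$ and reveal all $\alpha_i$. The histories then carry no further information. Take $j_0=1$ and change the design in two ways.

- In a box that drew $\vartheta$, the inner cubes have total probability $\vartheta/3$. The law of $v$ is uniform within the inner part and within the outer part.
- We set $\zeta=\xi_c$ on the inner cubes and $\zeta=0$ on the others, where the prior draws the $\xi_c$ as independent fair signs.

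Assumptions 1–3, (A.7) and (A.8) still hold. In particular, $\tau/h^2\to\mp2/(3B)$.

Consider a box with $n\le J$ units, of which $n_1$ are inner. Up to a constant, its likelihood is
$$(\vartheta/3)^{n_1}(1-\vartheta/3)^{n-n_1}\ \mathbb E_\xi\prod_{i\text{ inner}}(1+h\xi\tilde w_i+\nu h'\xi y_i).$$
If $n_1\le1$, this does not depend on $\nu$. If $n_1\ge2$, it is a combination of $\vartheta^2,\dots,\vartheta^J$. In both cases (A.10) vanishes, so the two mixtures coincide.

Take $h^2=N^{-\delta-2/d}$, so that $K\asymp N^{1+\delta d/2}$. The probability that some box has more than $J$ units is at most $N(N/K)^J\to0$. ∎

### A.5 Proof of Corollary 1

Each sufficient condition implies $\ell^2r_N=o(N^{-1/2})$. By the proof of Theorem 2,
$$\sqrt N(\hat\tau-\tau)=(\mathbb Ep_i)^{-1}N^{-1/2}\sum_i\gamma_iu_{i,t}+o_p(1).$$
Given $\mathcal H$ and $u_{\cdot,t}$, the characteristic function of $N^{-1/2}\sum_i\gamma_iu_{i,t}$ at $x$ differs from $\exp\{-x^2S^2/(2N)\}$ by at most $C|x|^3N^{-3/2}\sum_i|u_{i,t}|^3=o_p(1)$. The sequence is tight, and its limits have real characteristic functions. They are therefore symmetric.

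For the converse in (a), take $h^2\sim cN^{-1/2}$ with $c>0$ small. Step 1 of the proof of Theorem 3 applies if $T=O(\sqrt N)$, and Step 2 applies if $d\ge2$. Either step gives two sequences of models whose data laws merge in total variation, with $\sqrt N\tau\to\mp2c$. For a $\sqrt N$-centered estimator, a common limit law of $\sqrt N\tilde\tau$ would be symmetric about both $2c$ and $-2c$. It would then be invariant under a nonzero translation, which is impossible.

For the converse in (b), the stated conditions make $r_N$ exceed $N^{-1/2}$ by a positive power of $N$. Theorem 3, applied with a smaller exponent in place of $\delta$, gives the result. ∎
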